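# A Short Regret Proof for Spatial Supply Repositioning with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of repositioning a fixed fleet of shared vehicles among $n$ locations when only censored demand is observed. The main theorem of Jiang, Sun, and Shen (2025) states that their SOAR algorithm has regret $O(n^{2.5}\sqrt T)$ against the best base-stock policy on every demand sequence. We give a short, self-contained proof. It writes the true cost in terms of node potentials and then sums a single inequality, with no surrogate approximation, convexity lemma, exchange argument, or matrix-norm estimate. For the same algorithm, step size, and cost condition, it yields the stronger bound $K+(1+nK^2)\sqrt T$, where $K$ is the largest unit repositioning cost plus the largest unit lost-sales cost. The order $n\sqrt T$ is exact for SOAR. We also make explicit a convention on dual solutions at empty locations, which every extreme-point solution meets and without which the original statement fails.

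## 1. Introduction

One-way rentals carry shared vehicles away from the places where the next customers want them. An operator must therefore weigh the expense of moving vehicles against the sales lost by leaving them where they are. The data for this decision are incomplete, since a location that runs out of vehicles does not record the customers it turns away.

Jiang, Sun, and Shen (2025), henceforth JSS, propose the Surrogate Optimization and Adaptive Repositioning (SOAR) algorithm for this problem. Their Theorem 4 bounds its regret by $O(n^{2.5}\sqrt T)$ under adversarial demand. Their proof replaces the true costs by surrogates and bounds the resulting error. It then identifies each surrogate with the value of a linear program, proves convexity, and extracts a subgradient by comparing two primal-dual pairs. A Lipschitz estimate, a theorem on online gradient descent, and a bound on the total movement of the iterates complete the argument. We show that most of these steps can be omitted.

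### 1.1. Main Contributions

1. **A Direct Proof.** We compare the true cost of SOAR with that of a base-stock policy in one inequality (Lemma 1), and summing it gives the regret bound (Theorem 1). The only outside facts used are linear programming duality and the optimality condition for a Euclidean projection. Section 3 sets up the argument and Appendix A completes it.

2. **Exact Dependence on the Network Size.** The shorter proof lowers $n^{2.5}$ to $n$, and an example shows that SOAR does no better (Proposition 2).

3. **Scope of the Guarantee.** We show that the choice of dual solution at empty locations cannot be left unrestricted (Proposition 1). We also show that Lemma 1 gives regret $O(\sqrt{T\log n})$ for a multiplicative variant of SOAR (Proposition 3). The main proof uses none of the three propositions.

### 1.2. Related Literature

*Repositioning in Closed Networks.* The model, the algorithm, and its dual program are due to JSS. So is the idea of grouping a period's rentals with the repositioning they cause. We know of no proof of their theorem other than their own. They trace their cost condition to He et al. (2020) and Benjaafar et al. (2022). Node potentials are classical in network flows (Ahuja et al. 1993). Adjusting the payoff of a trip by prices at its two ends also underlies the policies of Kanoria and Qian (2019).

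*Learning from Censored Demand.* The use of a stockout indicator as a gradient signal is familiar from Huh and Rusmevichientong (2009). Hihat et al. (2023) and Pineci and Xu (2026) treat non-i.i.d. demand in systems with outside replenishment. The latter reduce regret to linear regret plus a switching cost, as Lemma 1 does for the closed network.

*Online Optimization with Movement Costs.* Our telescoping sum is that of Zinkevich (2003), written in the three-point form used for mirror descent (Beck and Teboulle 2003). Gradient methods are known to tolerate switching costs and memory (Andrew et al. 2013, Anava et al. 2015). The multiplicative update is that of Kivinen and Warmuth (1997). Our contribution is the direct passage from the repositioning cost to this standard calculation.

## 2. Model

*Inventory Network.* There are $n\ge2$ locations and one divisible unit of inventory, so inventory vectors lie in $\Delta=\{y\in\mathbb R^n_+:\sum_i y_i=1\}$. In period $t$ the operator moves the inventory from $x_t$ to a target $y_t\in\Delta$. Demand $d_t\in\mathbb R^n_+$ then arrives, and a fraction $P_{t,ij}$ of the vehicles rented at $i$ is returned at $j$, where $P_t$ is row-stochastic. The operator observes $P_t$ and the sales $w_t=\min(y_t,d_t)$. Minima and inequalities between vectors are coordinatewise. The next state is $x_{t+1}=X_t(y_t)$, where

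$$X_t(y)=y-(I-P_t^\top)\min(y,d_t). \tag{1}$$

*Cost Structure.* Moving a unit from $i$ to $j$ costs $c_{ij}\ge0$, and losing a unit of demand from $i$ to $j$ costs $l_{ij}\ge0$. Put

$$\bar c=\max_{i,j}c_{ij},\qquad \bar l=\max_{i,j}l_{ij},\qquad K=\bar c+\bar l,\qquad r_{t,i}=\sum_jl_{ij}P_{t,ij}.$$

As in JSS, $O(\cdot)$ treats $K$ as a constant. For a flow $\xi$, let $(B\xi)_j=\sum_i\xi_{ij}-\sum_k\xi_{jk}$ be the net inflow at $j$. A change $z$ in inventory, with $\sum_iz_i=0$, costs $M(z)=\min\{\sum_{i,j}c_{ij}\xi_{ij}:\xi\ge0,\ B\xi=z\}$. By linear programming duality,

$$M(z)=\max_{\pi\in\Phi}\pi^\top z,\qquad \Phi=\{\pi\in\mathbb R^n:\pi_j-\pi_i\le c_{ij}\text{ for all }i,j\}. \tag{2}$$

We call the elements of $\Phi$ *potentials*. Any two entries of a potential differ by at most $\bar c$, so $0\le M(y-x)\le\bar c$ for $x,y\in\Delta$.

The cost of period $t$ is $M(y_t-x_t)+r_t^\top(d_t-y_t)^+$. Subtracting $r_t^\top d_t$, which cancels when two policies are compared, leaves the *modified cost*

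$$\widetilde C_t(x_t,y_t)=M(y_t-x_t)-r_t^\top\min(y_t,d_t).$$

We impose the cost condition of JSS (their Assumption 2).

**Assumption 1 (Cost Condition).** *For all $t$ and $i$, $\sum_jP_{t,ij}\,l_{ij}\ge\sum_jP_{t,ij}\,c_{ji}$.*

*Regret Definition.* The base-stock policy with level $S\in\Delta$ chooses the target $S$ in every period. Its states are $x^S_{t+1}=X_t(S)$, and we allow any initial state $x_1^S\in\Delta$. The regret against it is

$$\operatorname{Regret}(T,S)=\sum_{t=1}^T\widetilde C_t(x_t,y_t)-\sum_{t=1}^T\widetilde C_t(x^S_t,S),$$

and $\operatorname{Regret}(T)=\sup_{S\in\Delta}\operatorname{Regret}(T,S)$.

## 3. Online Repositioning with a Direct Regret Analysis

The analysis rests on one quantity. Given $\pi\in\Phi$, define the *margin* of a rental from location $i$ by

$$a_{t,i}(\pi)=\sum_jP_{t,ij}\,(l_{ij}+\pi_j-\pi_i),\qquad\text{that is,}\qquad a_t(\pi)=r_t-(I-P_t)\pi. \tag{3}$$

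This is the value of the sale plus the change in the potential of the vehicle. Since $-c_{ji}\le\pi_j-\pi_i\le c_{ij}$, Assumption 1 gives

$$0\le a_{t,i}(\pi)\le K\qquad\text{for all }\pi\in\Phi. \tag{4}$$

### 3.1. The Algorithm

After observing $w_t$ and $P_t$, SOAR solves the linear program

$$\min\Big\{\sum_{i,j}c_{ij}\xi_{ij}-r_t^\top u:\ B\xi=(I-P_t^\top)u,\ \ \xi\ge0,\ \ 0\le u\le w_t\Big\}.$$

It uses only the multipliers $\lambda$ of the constraints $u\le w_t$, so we need only the dual program:

$$\max\big\{\lambda^\top w_t:\ \pi\in\Phi,\ \ \lambda\le-a_t(\pi),\ \ \lambda\le0\big\}. \tag{5}$$

**Algorithm 1 (SOAR, from JSS).** Start from any $y_1\in\Delta$. For $t=1,2,\dots$:

1. Reposition to $y_t$, and observe $w_t$ and $P_t$.
2. Compute an optimal solution $(\hat\pi,\lambda_t)$ of (5).
3. Set $g_{t,i}=\lambda_{t,i}$ if $w_{t,i}=y_{t,i}$, and $g_{t,i}=0$ otherwise.
4. Let $y_{t+1}$ be the Euclidean projection of $y_t-g_t/\sqrt t$ onto $\Delta$.

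*Dual Solutions at Empty Locations.* If $w_{t,i}>0$, optimality and (4) force $\lambda_{t,i}=-a_{t,i}(\hat\pi)\in[-K,0]$. If $w_{t,i}=0<y_{t,i}$, then $g_{t,i}=0$. If $y_{t,i}=0$, however, every value $\lambda_{t,i}\le-a_{t,i}(\hat\pi)$ is optimal. JSS do not specify a choice, although their proof takes $g_t$ to be bounded, and Proposition 1 shows that an unrestricted choice can give linear regret.

We therefore let Step 2 return *any optimal solution with $\lambda_{t,i}\ge-K$ at the empty locations*. Then

$$g_t\in[-K,0]^n. \tag{6}$$

The convention holds automatically at every extreme point of (5), with potentials normalized by $\pi_1=0$. Indeed, a coordinate with $\lambda_i<-a_{t,i}(\pi)$ can be perturbed in both directions, so extreme points have $\lambda=-a_t(\pi)$.

### 3.2. Comparing Costs via Potentials

A *cycle* consists of the rentals of period $t$ followed by the repositioning that opens period $t+1$. If the two targets are $y$ and $y'$, its modified cost is

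$$F_t(y,y')=M\big(y'-X_t(y)\big)-r_t^\top\min(y,d_t).$$

Substituting (1), (2), and (3) gives

$$F_t(y,y')=\max_{\pi\in\Phi}\Big\{\pi^\top(y'-y)-a_t(\pi)^\top\min(y,d_t)\Big\}. \tag{7}$$

The surrogate cost of JSS is the diagonal value $F_t(y,y)$. By keeping both arguments we work with the costs actually paid.

**Lemma 1 (One-Cycle Comparison).** *Suppose Assumption 1 holds. Let $y_t,y_{t+1},S\in\Delta$ be arbitrary, and let $g_t$ be computed from $y_t$ by Steps 1–3. Then*

$$F_t(y_t,y_{t+1})-F_t(S,S)\le g_t^\top(y_{t+1}-S)+K\|y_{t+1}-y_t\|_1 .$$

The proof, in Appendix A.1, reads (7) twice. Optimality of $\lambda_t$ bounds the cost of the algorithm from above, and feasibility of $\lambda_t$ bounds the cost of the benchmark from below.

### 3.3. Regret Guarantee for Arbitrary Demand Sequences

**Theorem 1.** *Under Assumption 1, for all initial states, every $y_1\in\Delta$, and every sequence $\{(d_t,P_t)\}_{t=1}^T$, Algorithm 1 satisfies*

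$$\operatorname{Regret}(T)\le K+(1+nK^2)\sqrt T .$$

*In particular, $\operatorname{Regret}(T)=O(n^{2.5}\sqrt T)$, which is Theorem 4 of JSS.*

The bound holds path by path, so $(d_t,P_t)$ may depend on the current and past targets. The stochastic guarantee of JSS (their Corollary 1) follows.

**Corollary 1.** *If, in addition, the pairs $(d_t,P_t)$ are i.i.d., then for every $S\in\Delta$,*

$$\mathbb E\Big[\sum_{t=1}^T\widetilde C_t(x_t,y_t)\Big]-T\,\mathbb E[F_1(S,S)]\le K+(1+nK^2)\sqrt T .$$

*Here $\mathbb E[F_1(S,S)]$ is the stationary expected modified cost per period of the base-stock policy with level $S$.*

To prove Theorem 1, we apply the projection inequality to the term $g_t^\top(y_{t+1}-S)$ in Lemma 1. This produces a telescoping difference and a negative multiple of $\|y_{t+1}-y_t\|_2^2$, and the negative square absorbs the movement term. Appendix A.2 gives the details.

**Remark 1.** The ingredients of the original proof correspond to ours as follows.

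| Ingredient in JSS | Counterpart here |
|---|---|
| Surrogate error (Lemma 3) and total movement bound | Exact grouping into cycles, with movement absorbed in (14) |
| Exchange argument showing that the linear program serves all available demand (Proposition B.1) | Left inequality in (4) |
| Lipschitz estimate through matrix norms (Lemma 2) | Right inequality in (4) |
| Convexity of the surrogate (Lemma 4) | Not needed |
| Subgradient through a second primal-dual pair (Lemma 4) | Inequalities (8)–(10) |
| Cited regret theorem for gradient descent (Lemma D.1) | Proved in place, for the algorithm's own step size $1/\sqrt t$ |

## 4. Discussion and Extension

The results of this section are proved in Appendix B.

### 4.1. Necessity of the Convention on Dual Solutions

**Proposition 1.** *If Step 2 may return an arbitrary optimal solution of (5), then there is an instance satisfying Assumption 1, with $n=2$ and $K=1$, on which the regret can be $\lfloor T/2\rfloor$.*

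Some restriction on Step 2 is thus part of any correct statement of the theorem. The threshold $-K$ is not special. For a completely arbitrary choice of optimal solutions, Appendix A proves Theorem 1 without change once $K$ is replaced by $\max\{K,\max_{t<T}\|g_t\|_\infty\}$.

### 4.2. Dependence on the Network Size

The short proof loses only a constant factor.

**Proposition 2.** *For every even $n$ and every $T\ge n^2$, there is an instance satisfying Assumption 1, with $K=1$, on which Algorithm 1 has regret at least $n\sqrt T/8$.*

The factor $n$ comes from Step 4. Since Lemma 1 does not depend on that step, it also applies to other updates.

**Proposition 3.** *Suppose Assumption 1 holds and $K>0$. Let $y_1$ be uniform, and replace Step 4 by $y_{t+1,i}\propto y_{t,i}e^{-\eta g_{t,i}}$ with $\eta=K^{-1}\sqrt{2(\ln n)/T}$. Then, on every sequence,*

$$\operatorname{Regret}(T)\le K+K\sqrt{2T\ln n}.$$

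**Remark 2.** Theorem 5 of JSS asserts a lower bound of $\Omega(n\sqrt T)$ for every algorithm. By Proposition 3, it cannot hold when unit costs are bounded independently of $n$. Its proof invokes a lower bound for linear optimization with bandit feedback. In the instance used there, however, the observed matrix $P_t$ reveals the entire linear loss.

## 5. Conclusion

Under the cost condition, every rental has a margin between $0$ and $K$, whichever potential is used to price it. The lower bound lets censored sales control the comparison with every base-stock level, and the upper bound controls the size of each update. Together with the projection inequality, these two facts prove the regret guarantee for SOAR with its exact dependence on $n$. We have not treated the multi-subperiod extension of JSS or networks in which the cost condition fails.

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall).

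Anava O, Hazan E, Mannor S (2015) Online learning for adversaries with memory: Price of past mistakes. *Advances in Neural Information Processing Systems* 28.

Andrew LLH, Barman S, Ligett K, Lin M, Meyerson A, Roytman A, Wierman A (2013) A tale of two metrics: Simultaneous bounds on competitiveness and regret. *Conference on Learning Theory*. arXiv:1508.03769.

Beck A, Teboulle M (2003) Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31(3):167–175.

Benjaafar S, Jiang D, Li X, Li X (2022) Dynamic inventory repositioning in on-demand rental networks. *Management Science* 68(11):7861–7878.

He L, Hu Z, Zhang M (2020) Robust repositioning for vehicle sharing. *Manufacturing & Service Operations Management* 22(2):241–256.

Hihat M, Gaïffas S, Garrigos G, Bussy S (2023) Online inventory problems: Beyond the i.i.d. setting with online convex optimization. *Advances in Neural Information Processing Systems* 36.

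Huh WT, Rusmevichientong P (2009) A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* 34(1):103–123.

Jiang H, Sun C, Shen ZJM (2025) Spatial supply repositioning with censored demand data. arXiv:2501.19208.

Kanoria Y, Qian P (2019) Blind dynamic resource allocation in closed networks via mirror backpressure. arXiv:1903.02764.

Kivinen J, Warmuth MK (1997) Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132(1):1–63.

Pineci A, Xu Y (2026) Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679.

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*, 928–936.

## Appendix A. Analysis of the SOAR Algorithm

Throughout, $\delta_t=y_{t+1}-y_t$.

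### A.1. Proof of Lemma 1

Let $\phi\in\Phi$ attain the maximum in (7) for $F_t(y_t,y_{t+1})$. By (4), the pair $(\phi,-a_t(\phi))$ is feasible in (5). Optimality of $\lambda_t$ therefore gives

$$F_t(y_t,y_{t+1})=\phi^\top\delta_t-a_t(\phi)^\top w_t\le\phi^\top\delta_t+\lambda_t^\top w_t. \tag{8}$$

Let $v=\min(S,d_t)\ge0$. Taking $\pi=\hat\pi$ in (7) and using $\lambda_t\le-a_t(\hat\pi)$ gives

$$F_t(S,S)\ge-a_t(\hat\pi)^\top v\ge\lambda_t^\top v. \tag{9}$$

If $w_{t,i}=y_{t,i}$, then $w_{t,i}-v_i\ge y_{t,i}-S_i$. Otherwise $w_{t,i}=d_{t,i}$, and $w_{t,i}-v_i\ge0$. Multiplying by $\lambda_{t,i}\le0$ and summing over $i$, we get

$$\lambda_t^\top(w_t-v)\le g_t^\top(y_t-S). \tag{10}$$

By (8)–(10),

$$F_t(y_t,y_{t+1})-F_t(S,S)\le\phi^\top\delta_t+g_t^\top(y_t-S)=g_t^\top(y_{t+1}-S)+(\phi-g_t)^\top\delta_t .$$

By (2) and (6), the entries of $\phi-g_t$ lie in an interval of length $\bar c+K\le2K$. The entries of $\delta_t$ sum to zero, so subtracting the midpoint of this interval from each entry of $\phi-g_t$ leaves the last term unchanged. That term is therefore at most $K\|\delta_t\|_1$. ∎

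### A.2. Proof of Theorem 1

Fix $S\in\Delta$. Grouping the costs into cycles gives

$$\sum_{t=1}^T\widetilde C_t(x_t,y_t)=\Big[M(y_1-x_1)-r_T^\top\min(y_T,d_T)\Big]+\sum_{t=1}^{T-1}F_t(y_t,y_{t+1}).$$

The bracket lies in $[-\bar l,\bar c]$. The same identity and bounds hold for the base-stock policy, so

$$\operatorname{Regret}(T,S)\le K+\sum_{t=1}^{T-1}\big[F_t(y_t,y_{t+1})-F_t(S,S)\big]. \tag{11}$$

Put $D_t=\|y_t-S\|_2^2\le2$. The projection $p$ of a point $q$ onto $\Delta$ satisfies $(q-p)^\top(p-S)\ge0$. With $q=y_t-g_t/\sqrt t$ and $p=y_{t+1}$, this reads

$$g_t^\top(y_{t+1}-S)\le\sqrt t\,(y_t-y_{t+1})^\top(y_{t+1}-S)=\frac{\sqrt t}{2}\big(D_t-D_{t+1}-\|\delta_t\|_2^2\big). \tag{12}$$

We also have

$$K\|\delta_t\|_1\le K\sqrt n\,\|\delta_t\|_2\le\frac{\sqrt t}{2}\|\delta_t\|_2^2+\frac{nK^2}{2\sqrt t}. \tag{13}$$

When (12) and (13) are inserted in Lemma 1, the terms in $\|\delta_t\|_2^2$ cancel:

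$$F_t(y_t,y_{t+1})-F_t(S,S)\le\frac{\sqrt t}{2}(D_t-D_{t+1})+\frac{nK^2}{2\sqrt t}. \tag{14}$$

Substituting (14) in (11) and summing by parts, we conclude that

$$\operatorname{Regret}(T,S)\le K+\sum_{t=1}^{T-1}\big(\sqrt t-\sqrt{t-1}\big)\frac{D_t}{2}+\sum_{t=1}^{T-1}\frac{nK^2}{2\sqrt t}\le K+\sqrt T+nK^2\sqrt T.\qquad∎$$

### A.3. Proof of Corollary 1

Draw one more independent pair $(d_0,P_0)$ and take $x_1^S=X_0(S)$. For every $t\ge1$,

$$\mathbb E[\widetilde C_t(x_t^S,S)]=\mathbb E\big[M(S-X_{t-1}(S))\big]-\mathbb E\big[r_t^\top\min(S,d_t)\big]=\mathbb E[F_1(S,S)].$$

Now take expectations in the bound on $\operatorname{Regret}(T,S)$. ∎

## Appendix B. Supplements for Section 4

Propositions 1 and 2 both use $c_{ij}=0$, $l_{ij}=1$, and $P_t=I$. Then Assumption 1 holds, $K=1$, and every margin equals $1$. The modified cost of a period is minus its total sales. A vector $\lambda$ is optimal in (5) exactly when $\lambda_i\le-1$ for all $i$, with equality wherever $w_{t,i}>0$.

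### B.1. Proof of Proposition 1

Let $n=2$, $y_1=(1,0)$, and $d_t=(1,0)$ for all $t$. Choose the multiplier $-1-2\sqrt t$ at the empty location and $-1$ at the other.

If $y_t=(1,0)$, then $y_t-g_t/\sqrt t=(1+1/\sqrt t,\ 2+1/\sqrt t)$, which projects to $(0,1)$. If $y_t=(0,1)$, then $y_t-g_t/\sqrt t=(2+1/\sqrt t,\ 1)$, which projects to $(1,0)$. The algorithm thus sells one unit in odd periods and nothing in even periods, whereas $S=(1,0)$ sells one unit in every period. ∎

### B.2. Proof of Proposition 2

Split the locations into two equal halves and let $y_1$ be uniform. In period $t$, call the half with less inventory *light*, breaking ties arbitrarily. Put demand $1$ at each light location and $0$ elsewhere. By induction and symmetry, $y_t$ is constant on each half, and $g_t$ equals $-1$ on the light half and $0$ on the other.

Let the light half hold $\frac12-s_t$ units, where $s_t\ge0$. The algorithm sells $\frac12-s_t$ and the uniform base-stock policy sells $\frac12$, so the regret is at least $\sum_{t=1}^Ts_t$.

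Projecting $y_t-g_t/\sqrt t$ onto the hyperplane $\sum_iy_i=1$ transfers $n/(4\sqrt t)$ units to the light half. For $t\ge n^2/4$ this amount is at most $\frac12$, so the resulting point lies in $\Delta$ and equals $y_{t+1}$. The triangle inequality then gives $s_t+s_{t+1}\ge n/(4\sqrt t)$. For $T\ge n^2$, it follows that

$$\operatorname{Regret}(T)\ge\frac n8\sum_{t=n^2/4}^{T-1}\frac1{\sqrt t}\ge\frac n4\Big(\sqrt T-\frac n2\Big)\ge\frac{n\sqrt T}{8}.\qquad∎$$

### B.3. Proof of Proposition 3

Write $\mathrm{KL}(p\|q)=\sum_ip_i\ln(p_i/q_i)$. The update gives $\eta g_{t,i}=\ln(y_{t,i}/y_{t+1,i})+b_t$, where $b_t$ does not depend on $i$. Hence

$$\eta\,g_t^\top(y_{t+1}-S)=\mathrm{KL}(S\|y_t)-\mathrm{KL}(S\|y_{t+1})-\mathrm{KL}(y_{t+1}\|y_t).$$

Pinsker's inequality states that $\mathrm{KL}(y_{t+1}\|y_t)\ge\frac12\|\delta_t\|_1^2$. Since $K\|\delta_t\|_1-\|\delta_t\|_1^2/(2\eta)\le\eta K^2/2$, Lemma 1 yields

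$$F_t(y_t,y_{t+1})-F_t(S,S)\le\frac{\mathrm{KL}(S\|y_t)-\mathrm{KL}(S\|y_{t+1})}{\eta}+\frac{\eta K^2}{2}.$$

Inequality (11) holds for any sequence of targets, and $\mathrm{KL}(S\|y_1)\le\ln n$. Therefore

$$\operatorname{Regret}(T,S)\le K+\frac{\ln n}{\eta}+\frac{\eta K^2T}{2}=K+K\sqrt{2T\ln n}.\qquad∎$$
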